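\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Linear Memory-Rate Tradeoffs with Infinitely Many Corner Points: Coded Caching with Latin-Square Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear memory-rate tradeoff found by Cao and Xu for three files and three users, the corner points with $M<1$ are given by consecutive triangular numbers. We explain this by a duality between files and caches, and show that the pattern continues forever if only the three cyclic demands must be served. More generally, take $N\ge3$ files, $N$ users, and $N$ demands that form a Latin square. Over every finite field we determine the \emph{linear} tradeoff for $M\le\lambda$ and $M\ge1/\lambda$, where $\lambda\le1$ and $\lambda+1/\lambda=N-1$. It has infinitely many corner points, and for $N=3$ the two ranges cover all $M$. For $N=4$ with XOR demands we also determine the remaining range in odd characteristic, where the optimal linear rate at $M=2$ is $(\sqrt5-1)/2$. Characteristic two is strictly worse throughout that range. The duality also gives the complete linear tradeoff for three files and three users with distinct demands.
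\end{abstract}

\section{Introduction}

The optimal memory-rate tradeoff of coded caching \cite{MAN} is unknown already for three files and three users. For this system, Cao and Xu \cite{CX} determined the tradeoff of linear schemes. Their converse comes from a linear program with common-information variables, and their new corner point $(3/5,3/2)$ comes from a computer search.

Their answer contains an unexplained pattern. Describe a scheme by its cache size, file size and message size, counted in symbols. The corner points with $M<1$ are then
\begin{equation}\label{eq:pattern}
(0,1,3),\qquad(1,3,6),\qquad(3,6,10),\qquad(6,10,15).
\end{equation}
These are consecutive triangular numbers. So are the coefficients of $M$ and $R$ in the bounds $3M+R\ge3$, $6M+3R\ge8$ and $10M+6R\ge15$ that join them. We ask why this happens, and whether the pattern goes on.

The next triple, $(10,15,21)$, violates the bound $5M+4R\ge9$ of \cite{CX}. However, the proof of that bound uses a non-cyclic demand in addition to the cyclic demands $ABC$, $BCA$, $CAB$. We show that for the cyclic demands alone, every triple of consecutive triangular numbers is a corner point of the linear tradeoff, and we characterize this tradeoff completely.

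The reason is a symmetry. When the users request distinct files, transposing the placement matrix exchanges files with caches. When the demands form a Latin square, caches can also be exchanged with messages. The composition of these two involutions has infinite order. Iterating it in one direction gives the schemes, and iterating it in the other direction gives the matching converse. This works for any number of files. For four files it leads to an exact linear tradeoff that has irrational slopes and depends on the characteristic of the field. No proof uses a computer.

Characteristic dependence is known in network coding \cite{DFZ}, and the rank functions of twenty or more subspaces were recently shown to generate a non-polyhedral cone \cite{cone}. Here such behavior occurs in very small symmetric caching systems, where the whole boundary can still be computed. To our knowledge, the exact tradeoffs previously found for the shared-link model with a fixed number of files and users are all polygons with finitely many rational vertices.

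\section{System Model and Existing Results}

\subsection{System Model}

Fix a finite field $\FF$. There are $N$ files and $N$ users, both indexed by $[N]=\{0,\dots,N-1\}$. The library is a column vector $w\in\FF^{NF}$. File $k$ is $\mathbf W_kw$, where $\mathbf W_k$ is the $k$th block of $F$ rows of the identity matrix. A \emph{demand} is a permutation $\pi$ of $[N]$, under which user $i$ requests file $\pi(i)$. The set $\cD$ of possible demands is known at placement time.

\begin{definition}
A triple $(z,F,r)$ of nonnegative integers is \emph{feasible for $\cD$} if there are matrices $\mathbf Z_i\in\FF^{z\times NF}$ and $\mathbf X^\pi\in\FF^{r\times NF}$, and decoding matrices $\mathbf P_i^\pi$ and $\mathbf Q_i^\pi$, such that
\begin{equation}\label{eq:dec}
\mathbf W_{\pi(i)}=\mathbf P_i^\pi\mathbf Z_i+\mathbf Q_i^\pi\mathbf X^\pi\qquad\text{for all }i\in[N],\ \pi\in\cD .
\end{equation}
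\end{definition}

User $i$ caches $\mathbf Z_iw$, and the server broadcasts $\mathbf X^\pi w$. We denote the row spaces by $W_k$, $Z_i$ and $X^\pi$. Then \eqref{eq:dec} says that $W_{\pi(i)}\subseteq Z_i+X^\pi$, which is the condition for zero-error decoding. Empty matrices are allowed.

\begin{definition}
Let $\cC(\cD)\subseteq\mathbb R^3$ be the closure of the set of nonnegative multiples of feasible triples. The \emph{linear memory-rate tradeoff} over $\FF$ is
\begin{equation}
R^*_L(M;\cD)=\min\{R:(M,1,R)\in\cC(\cD)\}.
\end{equation}
\end{definition}

Running two schemes side by side adds their triples, so $\cC(\cD)$ is a convex cone. This is memory sharing.

We write $\cS_N$ for the set of all $N!$ demands, the \emph{distinct demands}. An indexed set $\cD=\{\pi_j:j\in[N]\}$ is \emph{Latin} if the array $(\pi_j(i))$ is a Latin square. That is, each user requests each file under exactly one demand. In this case we abbreviate $X^{\pi_j}$ to $X_j$. Two examples are the \emph{cyclic demands} $\pi_j(i)=i+j \bmod N$ and, for $N=4$, the \emph{XOR demands} $\pi_j(i)=i\oplus j$, with bitwise addition. Up to relabeling, these are the only Latin sets for $N=3$ and $N=4$.

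A scheme for a Latin set is also a two-server private information retrieval scheme with a secret-shared index. To retrieve file $k$, a client sends a uniform $i$ to one server, and the $j$ with $\pi_j(i)=k$ to the other. The two download costs are $M$ and $R$.

\subsection{Existing Results}

For $N=3$ with all $27$ demands, including those with repeated requests, the linear tradeoff has the corner points
\begin{equation}
(0,3),\ (\tfrac13,2),\ (\tfrac12,\tfrac53),\ (\tfrac35,\tfrac32),\ (1,1),\ (\,2,\tfrac13),\ (3,0)
\end{equation}
by \cite{CX}. The second and third points are due to \cite{Chen} and \cite{GV}. The fourth was recently extended to systems with offline users \cite{Tun}.

Restricted demand types were studied in \cite{Tian,Shao}. For $\cS_3$, Kumar, Rai and Jacob \cite{KRJ} achieve the further point $(5/3,1/2)$. Tian's computed bounds for this demand type \cite{TianNote,Tian} leave a gap on $1<M<5/3$.

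Cyclic demand sets arise in demand-private caching \cite{KRD}. Gholami et al.\ \cite{Gholami} relate private caching to two-server retrieval, and give codes with $N$ queries per server and $(M,R)=(1,1)$ for $N=3,4$. We know of no earlier characterization of the linear tradeoff for a Latin set with $N\ge3$.

\section{Main Results}

The first result is the duality on which the others rest. Let $\cD^{-1}=\{\pi^{-1}:\pi\in\cD\}$.

\begin{theorem}\label{th:dual}
Let $\cD\subseteq\cS_N$ be nonempty. If $(z,F,r)$ is feasible for $\cD$, then $(F,\,z,\,r+Nz-NF)$ is feasible for $\cD^{-1}$ over the same field. Consequently, for all $M>0$,
\begin{equation}\label{eq:dual}
N-R^*_L(1/M;\cD^{-1})=\frac{N-R^*_L(M;\cD)}{M}.
\end{equation}
\end{theorem}

For $N\ge3$, define integers $a_n$ by
\begin{equation}\label{eq:rec}
a_{-2}=a_{-1}=0,\qquad a_0=1,\qquad a_{n+1}=Na_n-Na_{n-1}+a_{n-2}\quad(n\ge0).
\end{equation}
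For $n\ge0$ put
\begin{equation}
M_n=\frac{a_{n-1}}{a_n},\qquad R_n=\frac{a_{n+1}}{a_n},\qquad c_n=Na_{n-1}-a_{n-2}.
\end{equation}
Let $\lambda\le1\le\mu$ be the roots of $x^2-(N-1)x+1$, so that $\lambda\mu=1$. Table~\ref{tab:corners} lists the first values.

\begin{theorem}\label{th:latin}
Let $N\ge3$, let $\cD$ be any Latin set, and let $\FF$ be any finite field. For all $M\ge0$ and $m\ge1$, the rate $R=R^*_L(M;\cD)$ satisfies
\begin{equation}\label{eq:stairs}
a_mM+a_{m-1}R\ge c_m,\qquad a_{m-1}M+a_mR\ge c_m .
\end{equation}
The first bound is tight on $[M_{m-1},M_m]$ and the second on $[R_m,R_{m-1}]$. Moreover, $R^*_L(\lambda;\cD)=\mu$ and $R^*_L(\mu;\cD)=\lambda$. This determines the linear tradeoff on $[0,\lambda]\cup[\mu,N]$. All the points $(M_n,R_n)$ and $(R_n,M_n)$, $n\ge0$, are corner points, and they lie on the hyperbola $(M+1)(R+1)=N+1$.
\end{theorem}

\begin{table}[ht]
\centering
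\caption{The corner points $(M_n,R_n)$ and their limit $(\lambda,\mu)$.}
\label{tab:corners}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|ccccc|c}
\hline
$N$ & $a_0,a_1,\dots$ & $n=0$ & $1$ & $2$ & $3$ & $4$ & limit\\
\hline
$3$ & $1,3,6,10,15,21$ & $(0,3)$ & $(\frac13,2)$ & $(\frac12,\frac53)$ & $(\frac35,\frac32)$ & $(\frac23,\frac75)$ & $(1,1)$\\
$4$ & $1,4,12,33,88,232$ & $(0,4)$ & $(\frac14,3)$ & $(\frac13,\frac{11}4)$ & $(\frac4{11},\frac83)$ & $(\frac38,\frac{29}{11})$ & $(\frac{3-\sqrt5}2,\frac{3+\sqrt5}2)$\\
\hline
\end{tabular}
\end{table}

For $N=3$ we have $a_n=\binom{n+2}2$, $c_n=n(n+2)$ and $\lambda=\mu=1$. This answers the question raised by \eqref{eq:pattern}.

\begin{corollary}\label{cor:three}
For three files and three users with cyclic demands, over every finite field, the linear memory-rate region consists of the pairs $M,R\ge0$ that satisfy, for all $m\ge1$,
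\begin{equation}
\binom{m+2}2M+\binom{m+1}2R\ge m(m+2),\qquad \binom{m+1}2M+\binom{m+2}2R\ge m(m+2).
\end{equation}
Its extreme points are $\big(\frac n{n+2},\frac{n+3}{n+1}\big)$ and $\big(\frac{n+3}{n+1},\frac n{n+2}\big)$ for $n\ge0$, together with their limit $(1,1)$.
\end{corollary}

\begin{remark}
In the ordinary $(3,3)$ system, give each of the $27$ demands its own rate. The resulting linear region is not a polyhedron: setting the three cyclic rates to $R$ and all others to $3$ gives the region of Corollary~\ref{cor:three}. Hence no single linear program describes it, however many common-information variables are added.
\end{remark}

In the ranges of Theorem~\ref{th:latin}, neither the field nor the Latin square matters. For $N=4$, both matter at every point between these ranges.

\begin{theorem}\label{th:four}
Let $N=4$ and $\varphi=(1+\sqrt5)/2$, so that $\lambda=\varphi^{-2}$ and $\mu=\varphi^2$. Let $\lambda<M<\mu$. For the XOR demands over a field of odd characteristic,
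\begin{equation}\label{eq:golden}
R^*_L(M;\cD)=\max\big\{1+\varphi^2(1-M),\ 1+\varphi^{-2}(1-M)\big\}.
\end{equation}
For the XOR demands in characteristic two, and for the cyclic demands over any finite field, $R^*_L(M;\cD)$ is strictly larger than the right-hand side.
\end{theorem}

Theorems~\ref{th:latin} and~\ref{th:four} give the entire linear tradeoff for the XOR demands in odd characteristic. Its value at $M=2$ is $(\sqrt5-1)/2$. Since this is irrational, linear schemes approach it but never attain it.

Finally, we close the gap for three users with distinct demands, within the class of linear schemes.

\begin{theorem}\label{th:distinct}
Over every finite field and for $0\le M\le3$,
\begin{equation}\label{eq:distinct}
R^*_L(M;\cS_3)=\max\Big\{3-3M,\ \frac{8-6M}3,\ \frac{15-10M}6,\ \frac{9-5M}4,\ \frac{7-3M}4,\ \frac{8-3M}6,\ \frac{3-M}3\Big\}.
\end{equation}
\end{theorem}

The new segment is $3M+4R=7$, for $1\le M\le5/3$.

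\begin{remark}
All our converses concern linear schemes. The exact linear tradeoff of Latin sets on $(\lambda,\mu)$ is left open for $N\ge5$, and in the two strict cases of Theorem~\ref{th:four}.
\end{remark}

\section{Converse}

\subsection{Preliminaries}

We use two linear involutions of $\mathbb R^3$,
\begin{equation}
\Delta(z,F,r)=(F,\,z,\,r+Nz-NF),\qquad \Sigma(z,F,r)=(r,F,z).
\end{equation}
The first is realized by transposition. Transposition is a familiar way to reverse a linear network code \cite{KEHM}. Here we transpose the placement and the decoders, and compute new messages, whose size is in general different.

\begin{IEEEproof}[Proof of Theorem~\ref{th:dual}]
Stack $\mathbf Z_0,\dots,\mathbf Z_{N-1}$ into a placement matrix $\mathbf E\in\FF^{Nz\times NF}$. Say that a matrix of $N\times N$ blocks \emph{has pattern $\pi$} if it vanishes outside the blocks $(\pi(i),i)$, $i\in[N]$. We claim that, given $\mathbf E$, the demand $\pi$ can be served with $r$ symbols if and only if
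\begin{equation}\label{eq:rank}
\rk(\mathbf I_{NF}-\mathbf P\mathbf E)\le r\quad\text{for some }\mathbf P\in\FF^{NF\times Nz}\text{ with pattern }\pi .
\end{equation}
Indeed, let $\mathbf P^\pi_i$ be the block $(\pi(i),i)$ of $\mathbf P$. Block row $\pi(i)$ of $\mathbf I-\mathbf P\mathbf E$ is $\mathbf W_{\pi(i)}-\mathbf P^\pi_i\mathbf Z_i$. Thus \eqref{eq:dec} says exactly that all rows of $\mathbf I-\mathbf P\mathbf E$ lie in $X^\pi$, which proves the claim.

Take $\mathbf P$ as in \eqref{eq:rank}. The maps $v\mapsto\mathbf Ev$ and $u\mapsto\mathbf Pu$ are mutually inverse bijections between $\ker(\mathbf I_{NF}-\mathbf P\mathbf E)$ and $\ker(\mathbf I_{Nz}-\mathbf E\mathbf P)$. This gives the classical rank identity
\begin{equation}
\rk(\mathbf I_{Nz}-\mathbf E\mathbf P)=Nz-NF+\rk(\mathbf I_{NF}-\mathbf P\mathbf E).
\end{equation}
After transposing, we obtain
\begin{equation}\label{eq:rankdual}
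0\le\rk(\mathbf I_{Nz}-\mathbf P^{\mathrm T}\mathbf E^{\mathrm T})\le r+Nz-NF .
\end{equation}
The matrix $\mathbf E^{\mathrm T}\in\FF^{NF\times Nz}$ is a placement matrix for files of size $z$ and caches of size $F$, and it does not depend on $\pi$. The matrix $\mathbf P^{\mathrm T}$ has pattern $\pi^{-1}$. By \eqref{eq:rank} and \eqref{eq:rankdual}, the placement $\mathbf E^{\mathrm T}$ serves every demand in $\cD^{-1}$ with $r+Nz-NF$ symbols.

Since $\Delta$ is a linear involution, it follows that $\Delta\cC(\cD)=\cC(\cD^{-1})$. Finally, $\Delta(M,1,R)=M\cdot\big(1/M,\,1,\,N-(N-R)/M\big)$, which gives \eqref{eq:dual}.
\end{IEEEproof}

The second involution exchanges caches with messages. This exchange was used for private schemes with two files and two users in \cite[Lemma~1]{AST}. For a Latin set $\cD=\{\pi_j\}$, define $\cD^{\mathrm t}=\{\sigma_i\}$ by $\sigma_i(j)=\pi_j(i)$.

\begin{lemma}\label{lem:swap}
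The maps $\cD\mapsto\cD^{-1}$ and $\cD\mapsto\cD^{\mathrm t}$ are involutions on the Latin sets. If $(z,F,r)$ is feasible for a Latin set $\cD$, then $(r,F,z)$ is feasible for $\cD^{\mathrm t}$.
\end{lemma}

\begin{IEEEproof}
Being Latin means that in the relation $\pi_j(i)=k$, any two of $i,j,k$ determine the third uniquely. The two maps exchange $i$ with $k$ and $i$ with $j$, respectively, so they preserve this property. For the last claim, let user $j$ cache $X_j$, and broadcast $Z_i$ under the demand $\sigma_i$. Then $W_{\sigma_i(j)}=W_{\pi_j(i)}\subseteq X_j+Z_i$.
\end{IEEEproof}

We now study the composition
\begin{equation}
T=\Sigma\Delta,\qquad T(z,F,r)=(Nz-NF+r,\ z,\ F),
\end{equation}
and the triples $\tau_n=(a_{n-1},a_n,a_{n+1})$, $n\ge-1$.

\begin{lemma}\label{lem:seq}
Let $N\ge3$.
\begin{enumerate}
\item $T\tau_n=\tau_{n-1}$ for $n\ge0$.
\item For $m\ge0$, the first coordinate of $T^m(z,F,r)$ is $\ell_m(z,F,r)=a_mz-c_mF+a_{m-1}r$. It vanishes at $\tau_{m-1}$ and $\tau_m$.
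\item For $n\ge0$ we have $a_n>0$ and $(M_n+1)(R_n+1)=N+1$. The sequence $M_n$ increases strictly from $0$ to $\lambda$, and $R_n=1/M_{n+1}$ decreases strictly from $N$ to $\mu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part 1 restates \eqref{eq:rec}. For part 2, we have $\ell_0=z$ and
\begin{equation}
\ell_m\big(T(z,F,r)\big)=(Na_m-c_m)z-(Na_m-a_{m-1})F+a_mr=\ell_{m+1}(z,F,r).
\end{equation}
Also, $T^m\tau_m=(0,1,N)$ and $T^m\tau_{m-1}=(0,0,1)$ both have first coordinate zero.

For part 3, substitution shows that $q(z,F,r)=zr+Fz+Fr-NF^2$ is invariant under $\Delta$ and $\Sigma$. Hence $q(\tau_n)=q(0,1,N)=0$. Suppose that $a_n>0$ and $0\le M_n<\lambda$, as is true for $n=0$. Then $q(\tau_n)=0$ is the stated hyperbola, and it gives $R_n=(N-M_n)/(1+M_n)>0$. Therefore $a_{n+1}>0$ and
\begin{equation}
M_{n+1}=\frac1{R_n}=g(M_n),\qquad\text{where}\quad g(x)=\frac{1+x}{N-x}=x+\frac{(\lambda-x)(\mu-x)}{N-x}.
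\end{equation}
The function $g$ is strictly increasing on $[0,\lambda]$, fixes $\lambda$, and exceeds $x$ on $[0,\lambda)$. So $M_n<M_{n+1}<\lambda$, which completes the induction. The limit of $M_n$ is a fixed point of $g$, hence equal to $\lambda$.
\end{IEEEproof}

\subsection{The bounds for Latin sets}

Let $(z,F,r)$ be feasible for some Latin set. By Theorem~\ref{th:dual} and Lemma~\ref{lem:swap}, each of $T^m(z,F,r)$ and $T^m(r,F,z)$ is feasible for some Latin set. In particular, their cache sizes are nonnegative. By Lemma~\ref{lem:seq}, this says that
\begin{equation}
a_mz+a_{m-1}r\ge c_mF,\qquad a_{m-1}z+a_mr\ge c_mF .
\end{equation}
These inequalities extend to $\cC(\cD)$, which proves \eqref{eq:stairs}.

Divide \eqref{eq:stairs} by $a_{m-1}$ and let $m\to\infty$. Since $a_m/a_{m-1}\to\mu$ and $c_m/a_{m-1}\to N-\lambda=1+\mu$, we obtain
\begin{equation}\label{eq:limit}
\mu M+R\ge1+\mu,\qquad M+\mu R\ge1+\mu .
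\end{equation}
For $N=4$, this shows that the right-hand side of \eqref{eq:golden} is a lower bound for every Latin set and every field.

\subsection{The strict cases of Theorem~\ref{th:four}}

We first exclude the single point $(1,1)$. The symmetry $T$ will then exclude both segments of \eqref{eq:golden}. Step 1 below is a quantitative form of the Fano-plane dependence that holds in characteristic two; compare \cite{DFZ}.

\begin{lemma}\label{lem:two}
Let $N=4$. If $(z,F,r)$ is feasible for the XOR demands in characteristic two, then $z+r\ge\frac{17}8F$. If it is feasible for the cyclic demands over any finite field, then $z+r\ge\frac94F$.
\end{lemma}

\begin{IEEEproof}
Put $t=z+r$, and consider the XOR demands first. For $a,b\in\{0,1\}$ let
\begin{gather}
\bar W_a=W_{2a}+W_{2a+1},\qquad\bar Z_a=Z_{2a}+Z_{2a+1},\qquad\bar X_b=X_{2b}+X_{2b+1},\\
U_{ab}=\bar Z_a+\bar X_b,\qquad S_{ab}=\bar Z_a\cap\bar X_b\cap\bar W_{a\oplus b}.
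\end{gather}
Write $u_{ab}=\dim U_{ab}$, $s_{ab}=\dim S_{ab}$ and $s=\sum_{a,b}s_{ab}$. Decodability gives $\bar W_{a\oplus b}\subseteq U_{ab}$. In Steps 1 and 3 we treat $a=b=0$. The other cases follow by adding $2a$, $2b$ and $2(a\oplus b)$, bitwise, to the indices of users, demands and files.

\emph{Step 1: $s_{ab}\ge2F-2t+u_{ab}$.} For $i,j\in\{0,1\}$, choose linear maps $p_{ij}:W_{i\oplus j}\to Z_i$ and $q_{ij}:W_{i\oplus j}\to X_j$ with $p_{ij}(v)+q_{ij}(v)=v$. Given $(v_0,v_1)\in W_0\times W_1$, set
\begin{equation}
\zeta_i=\sum_{j=0}^1p_{ij}(v_{i\oplus j})\in Z_i,\qquad\xi_j=\sum_{i=0}^1q_{ij}(v_{i\oplus j})\in X_j .
\end{equation}
In characteristic two, $\zeta_0+\zeta_1+\xi_0+\xi_1=2v_0+2v_1=0$. So $(\zeta_0,\zeta_1,\xi_0,\xi_1)$ lies in the kernel of the addition map from $Z_0\times Z_1\times X_0\times X_1$ onto $U_{00}$. This kernel has dimension at most $2t-u_{00}$. Hence all four vectors vanish on a space of pairs $(v_0,v_1)$ of dimension at least $2F-2t+u_{00}$. For such a pair,
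\begin{align}
v_0+v_1&=\zeta_0+q_{00}(v_0)+q_{01}(v_1)\in\bar X_0,\\
v_0+v_1&=\xi_0+p_{00}(v_0)+p_{10}(v_1)\in\bar Z_0 .
\end{align}
Thus $v_0+v_1\in S_{00}$. The map $(v_0,v_1)\mapsto v_0+v_1$ is injective, which proves the step.

\emph{Step 2: $s\ge20F-8t$.} The spaces $U_{00}$ and $U_{11}$ together span $\FF^{4F}$, and both contain $\bar W_0$. So $u_{00}+u_{11}\ge6F$, and likewise $u_{01}+u_{10}\ge6F$. Now sum Step 1 over $a$ and $b$.

\emph{Step 3: $3s\le8t-8F$.} Project onto $\bar W_0$ along $\bar W_1$. The projection kills $S_{01}\subseteq\bar Z_0$ and $S_{10}\subseteq\bar X_0$. So the images of $\bar Z_0$ and $\bar X_0$ have dimensions at most $2z-s_{01}$ and $2r-s_{10}$. Both images contain $S_{00}$, and together they span $\bar W_0$. Hence
\begin{equation}
2F\le2t-s_{00}-s_{01}-s_{10}.
\end{equation}
In the sum of the four inequalities of this form, each $s_{ab}$ appears three times.

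Steps 2 and 3 give $60F-24t\le8t-8F$, that is, $t\ge17F/8$.

For the cyclic demands, let $L_i=Z_i+X_{-i}$, with indices modulo $4$. Each $L_i$ contains $W_0$, so $L_0+L_1$ and $L_2+L_3$ have dimension at most $2t-F$. Both of these spaces contain $W_0+W_1+W_3$, and together they span $\FF^{4F}$. Therefore $7F\le4t-2F$.
\end{IEEEproof}

Consider either case of Lemma~\ref{lem:two}. The lemma shows that $e=(1,1,1)\notin\cC(\cD)$. In both cases $\cD^{-1}=\cD^{\mathrm t}=\cD$ as sets, so $\cC(\cD)$ is invariant under $T$ and $\Sigma$. Put $f=(\lambda,1,\mu)$. Since $N\lambda-N+\mu=(N-1)\lambda-1=\lambda^2$, we have
\begin{equation}
Te=e,\qquad Tf=\lambda f .
\end{equation}
Suppose that \eqref{eq:golden} held at some $M\in(\lambda,1]$. Then $\theta e+(1-\theta)f\in\cC(\cD)$ with $\theta=(M-\lambda)/(1-\lambda)>0$. Applying $T^m$ gives $\theta e+(1-\theta)\lambda^mf\in\cC(\cD)$ for all $m$. As $\lambda<1$ and the cone is closed, $e\in\cC(\cD)$, a contradiction. The case $M\in[1,\mu)$ reduces to this one by applying $\Sigma$.

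\subsection{The bounds for distinct demands}

The set $\cS_3$ contains the cyclic demands. So \eqref{eq:stairs} with $m=1,2,3$ gives the first three terms of \eqref{eq:distinct}, and its second inequality with $m=2,1$ gives the last two.

The bound $5z+4r\ge9F$ is due to Cao and Xu \cite{CX}. They state it for the system with all demands, but their argument needs only $\cS_3$, as we verify in the Appendix. Since $\cS_3^{-1}=\cS_3$, Theorem~\ref{th:dual} lets us apply it to $\Delta(z,F,r)$. This gives $5F+4(r+3z-3F)\ge9z$, that is,
\begin{equation}
3z+4r\ge7F .
\end{equation}
This completes the converse of Theorem~\ref{th:distinct}.

\begin{remark}
The non-Shannon bound $10M+6R\ge15$ of \cite{CX} is thus five steps away from a trivial one:
\begin{equation*}
R\ge0\ \xrightarrow{\Delta}\ 3M+R\ge3\ \xrightarrow{\Sigma}\ M+3R\ge3\ \xrightarrow{\Delta}\ 6M+3R\ge8\ \xrightarrow{\Sigma}\ 3M+6R\ge8\ \xrightarrow{\Delta}\ 10M+6R\ge15 .
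\end{equation*}
\end{remark}

\section{Achievability}

\subsection{The schemes for Latin sets}

The triple $\tau_0=(0,1,N)$ is feasible for every Latin set, by broadcasting the library. Suppose that $\tau_n$ is feasible for every Latin set. By Lemma~\ref{lem:swap} and Theorem~\ref{th:dual}, so is
\begin{equation}
\Delta\Sigma\tau_n=T^{-1}\tau_n=\tau_{n+1}.
\end{equation}
Hence all $\tau_n$ and $\Sigma\tau_n$, $n\ge0$, are feasible for every Latin set over every finite field. The construction is explicit. The new placement matrix is the transpose of the stack of the old delivery matrices, and the new messages are row bases of the matrices in \eqref{eq:rankdual}.

By Lemma~\ref{lem:seq}, the points $(M_{m-1},R_{m-1})$ and $(M_m,R_m)$ both meet the first bound in \eqref{eq:stairs} with equality. By memory sharing, this bound is tight on $[M_{m-1},M_m]$. These intervals cover $[0,\lambda)$. The slopes $-a_m/a_{m-1}=-1/M_m$ are pairwise different, so every $(M_n,R_n)$ is a corner point. The limit $(\lambda,\mu)$ is achievable because the cone is closed, and it meets \eqref{eq:limit} with equality.

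The same argument, applied to the points $(R_n,M_n)$ and the second bound in \eqref{eq:stairs}, settles $[\mu,N]$. This proves Theorem~\ref{th:latin} and Corollary~\ref{cor:three}.

\begin{remark}
These schemes have the smallest possible file size. The quantity $z+r-(N-1)F$ is invariant under $\Delta$ and $\Sigma$, so it equals $1$ at every $\tau_n$. An integer triple $c\,\tau_n$ therefore has an integer factor $c$.
\end{remark}

\subsection{The XOR demands in odd characteristic}

We need one more point, $(M,R)=(1,1)$. The following code appears, as a retrieval scheme, in \cite{Gholami}. Let $F=1$ and $y=w_0+w_1+w_2+w_3$. User $i$ caches $y-2w_i$.

Under demand $0$ the server sends $y$, and user $i$ obtains $2w_i$. Under demand $j\ne0$ it sends $x_j=y-2w_0-2w_j$. Then
\begin{equation}
(y-2w_i)-2w_{i\oplus j}=\begin{cases}x_j,&i\in\{0,j\},\\-x_j,&i\notin\{0,j\},\end{cases}
\end{equation}
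so user $i$ obtains $2w_{i\oplus j}$. In odd characteristic every user can divide by $2$.

Memory sharing between $(1,1)$ and the limit points $(\lambda,\mu)$ and $(\mu,\lambda)$ achieves the two segments of \eqref{eq:golden}. This completes the proof of Theorem~\ref{th:four}.

\subsection{The schemes for distinct demands}

For $\cS_3$, the scheme of \cite{MAN} gives the triples $(0,1,3)$, $(3,3,3)$, $(6,3,1)$ and $(3,1,0)$ over every field. The triple $(10,6,3)$ is the point of \cite{KRJ}. We recall the construction to show that it also works over every field.

Split file $k$ into six symbols $w_{k,ij}$, indexed by the ordered pairs of distinct users. Under the demand $\pi$, the server sends the three symbols
\begin{equation}
y_j=\sum_{i\ne j}w_{\pi(i),ij},\qquad j\in[3].
\end{equation}
Fix a user $i$, and call the other two users $j$ and $l$. For each $k$, user $i$ caches $w_{k,jl}$, $w_{k,lj}$ and $w_{k,ji}-w_{k,li}$. Its tenth cached symbol is $\sum_kw_{k,ji}$.

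From $y_j$ and $y_l$, the user obtains $w_{\pi(i),ij}$ and $w_{\pi(i),il}$. A cached difference turns $y_i$ into $w_{\pi(j),ji}+w_{\pi(l),ji}$. Subtracting this from the tenth symbol gives $w_{\pi(i),ji}$, and another cached difference gives $w_{\pi(i),li}$. The remaining two symbols of the requested file are in the cache.

By Theorem~\ref{th:dual}, the triples
\begin{equation}
\Delta(3,1,0)=(1,3,6),\qquad\Delta(6,3,1)=(3,6,10),\qquad\Delta(10,6,3)=(6,10,15)
\end{equation}
are feasible for $\cS_3$ as well. We now have all eight corner points of \eqref{eq:distinct}, and memory sharing completes the proof of Theorem~\ref{th:distinct}.

\begin{remark}
On distinct demands, the point $(3/5,3/2)$ of \cite{CX} is therefore dual to the point $(5/3,1/2)$ of \cite{KRJ}. Likewise, for every $N$, the dual of the point $\big(t,\frac{N-t}{t+1}\big)$ of \cite{MAN} is the point $\big(\frac1t,N-\frac{N+1}{t+1}\big)$ of \cite{GV}. The schemes of \cite{CX,GV} also serve repeated requests, which the duality does not address.
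\end{remark}

\appendix[The bound $5M+4R\ge9$ uses only distinct demands]

This is the argument of \cite{CX} in condensed form. Following that paper, we call the users $1,2,3$ and the files $A,B,C$. Juxtaposition denotes the sum of subspaces, and $H$ denotes dimension.

Replace a given scheme for $\cS_3$ by the direct sum of its $36$ relabelings of users and files. This multiplies $(z,F,r)$ by $36$. It also makes the dimension of any sum of files, caches and messages invariant under relabeling \cite{Tian}. Hence the following numbers do not depend on the choice of indices:
\begin{gather*}
h_1=H(Z_iX^\pi),\qquad h_2=H(Z_iZ_{i'}X^\pi)\quad(i\ne i'),\qquad h_3=H(W_kZ_iX^\pi)\quad(k\ne\pi(i)),\\
h_4=H(Z_iX^\pi X^\sigma)\quad(\pi\text{ and }\sigma\text{ differ at every user}),\qquad h_5=H(W_kX^\pi).
\end{gather*}
Let $X=X^{ABC}$, $X'=X^{BCA}$, $X''=X^{CAB}$ and $Y=X^{BAC}$. Define
\begin{equation}
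K_1=A\cap(Z_1+Y),\qquad K_2=B\cap(A+X).
\end{equation}
Then $H(K_1)=F+h_1-h_3$. Since $ABX\subseteq BZ_1X$, we also have $H(K_2)\ge F+h_5-h_3$. The files are independent, so
\begin{equation}\label{eq:K}
H(CK_1K_2)\ge3F+h_1+h_5-2h_3 .
\end{equation}

In each row of Table~\ref{tab:cx}, decodability and the definitions of $K_1,K_2$ give $I\subseteq U\cap V$ and $J\subseteq U+V$. Hence $H(I)+H(J)\le H(U)+H(V)$.

\begin{table}[ht]
\centering
\caption{Submodularity inequalities. Known dimensions are in brackets.}
\label{tab:cx}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ll|ll}
\hline
Weight & $U$ & $V$ & $I$ & $J$\\
\hline
2 & $Z_1Z_2X\ [h_2]$ & $Z_1XX'\ [h_4]$ & $BZ_1X\ [h_3]$ & $ABC\ [3F]$\\
1 & $Z_1Y\ [h_1]$ & $AY\ [h_5]$ & $YK_1$ & $AZ_1Y\ [h_3]$\\
1 & $Z_1X\ [h_1]$ & $Z_2X\ [h_1]$ & $XK_2$ & $Z_1Z_2X\ [h_2]$\\
1 & $Z_1X\ [h_1]$ & $AZ_1X'\ [h_3]$ & $AZ_1K_2$ & $Z_1XX'\ [h_4]$\\
1 & $Z_1Y\ [h_1]$ & $AZ_1K_2$ & $Z_1K_1K_2$ & $AZ_1Y\ [h_3]$\\
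1 & $Z_3XK_2$ & $CZ_3X''\ [h_3]$ & $CZ_3K_2$ & $Z_3XX''\ [h_4]$\\
1 & $CZ_1$ & $Z_1K_1K_2$ & $Z_1$ & $CZ_1K_1K_2$\\
1 & $CZ_3K_1$ & $CZ_3K_2$ & $CZ_3$ & $CZ_3K_1K_2$\\
1 & $CZ_1K_1K_2$ & $CZ_3K_1K_2$ & $CK_1K_2$ & $CZ_1Z_3K_1$\\
1 & $CZ_1Z_3K_1$ & $Z_3YK_1$ & $CZ_3K_1$ & $Z_1Z_3Y\ [h_2]$\\
1 & $Z_3$ & $XK_2$ & $0$ & $Z_3XK_2$\\
1 & $Z_3$ & $YK_1$ & $0$ & $Z_3YK_1$\\
\hline
\end{tabular}
\end{table}

Add the rows with the given weights, and use $H(Z_1)=H(Z_3)$ and $H(CZ_1)=H(CZ_3)$. After cancellation,
\begin{equation}
6F+2h_3+H(CK_1K_2)\le5h_1+h_5+H(Z_3).
\end{equation}
Together with \eqref{eq:K}, this gives $9F\le4h_1+H(Z_3)\le5z+4r$.

\end{document}
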